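# Well-posedness of linear complementarity systems in the sense of Carathéodory is a $\Pi^1_1$-complete problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Linear Dynamic Complementarity Problem (LDCP) is a finite test for the smooth continuations of a linear complementarity system. We study local existence and uniqueness among all absolutely continuous solutions. We show that, up to padding with zero coordinates, the sets of nonzero states at which uniqueness fails are exactly the analytic (Souslin) cones, and those at which existence fails are exactly the co-analytic cones. For rational data, well-posedness is $\Pi^1_1$-complete, even for systems of a fixed size whose LDCP has exactly one solution at every state. Solvability from every state is $\Pi^1_2$-complete.

*Key words:* linear complementarity system, linear dynamic complementarity problem, well-posedness, analytic set, hybrid system

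## 1 Introduction

In this paper we determine the exact logical complexity of the existence and uniqueness problems for linear complementarity systems.

The LDCP was developed to select the mode in which such a system can be continued smoothly [12,13,21]. De Schutter and De Moor [7] related it to the Extended Linear Complementarity Problem (ELCP) by forming logical combinations of complementarity conditions, with "mirror variables" for negation. They asked how hard it is to recognize that the solution sets arising in the analysis of hybrid systems are non-empty or singletons. For the LDCP these questions are decidable. The underlying question, however, concerns the trajectories of the system, and a unique smooth continuation can coexist with solutions that switch infinitely often just after the initial time [18]. Necessary and sufficient conditions for well-posedness are known for special classes, notably bimodal systems [19,20].

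We consider absolutely continuous solutions without state jumps, and we prove the following.

- Every analytic cone without the origin is, after padding with zeros, the set of states at which uniqueness fails for some system. The same holds for co-analytic cones and failure of existence. No other sets of nonzero states occur (Theorem 8).
- For rational data, local existence from a given state is $\Sigma^1_1$-complete, well-posedness is $\Pi^1_1$-complete, and local existence from every state is $\Pi^1_2$-complete (Theorem 9).

In the systems that we construct the feedthrough matrix is triangular with diagonal entries $\pm1$, so every mode is an ordinary linear differential equation.

These statements say more than undecidability. An undecidable property may still be equivalent to the existence of a Lyapunov function, and for continuous differential equations uniqueness has such a characterization [17]. We show that well-posedness of linear complementarity systems has none (Corollary 11).

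Undecidability is known for long-run properties of several related classes [3,9,14], and hardness in the analytical hierarchy is known for infinite runs of programs and timed automata [1,10]. Closest to our work are [2,4], where Zeno trajectories of piecewise constant vector fields recognize arithmetical and hyperarithmetical sets, and [5], where discontinuous equations with unique solutions perform transfinite computations. We borrow Zeno acceleration from [2], the alternating use of two registers from [6], the spiral from [8], and the link between recurrence and infinite branches of trees from [10]. Two further ingredients are needed here. One is a dynamic mirror variable, which performs an exact zero test although all conditions in the system are closed. The other is a deterministic computation that has an infinite *past* exactly when a given tree has an infinite branch.

## 2 Notations

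We write $g^+=\max(g,0)$ and $g^-=(-g)^+$. Inequalities, maxima and minima of vectors are taken componentwise, and $a\succeq0$ means that $a$ is lexicographically nonnegative. A *cone* is a set that is invariant under multiplication by positive numbers. It need not be convex or contain $0$.

A *PL function* is a function built from linear forms by linear combinations and the operation $g\mapsto g^+$. Maxima, minima, absolute values and the norms $\|\cdot\|_1$, $\|\cdot\|_\infty$ of PL functions are PL. An object is *rational* if all coefficients in its description are rational.

For sequences of natural numbers, $\tau\sqsubseteq\sigma$ means that $\tau$ is an initial segment of $\sigma$. If $\sigma$ is finite and non-empty, $\sigma^-$ is $\sigma$ without its last term.

We repeatedly use the fact that an absolutely continuous function has derivative $0$ almost everywhere (a.e.) on its zero set.

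## 3 Linear complementarity systems and the analytical hierarchy

### 3.1 Linear complementarity systems

A linear complementarity system, or *system* for short, is given by

$$\dot x=Ax+Bu,\qquad y=Cx+Du,\qquad y\ge0,\quad u\ge0,\quad y^Tu=0, \tag{1}$$

with $x\in\mathbb R^n$ and $u,y\in\mathbb R^k$. Let $\Gamma$ be the set of pairs $(x,\dot x)$ for which (1) holds with some $u,y$. It is a finite union of closed polyhedral cones. A *solution* is an absolutely continuous function $x$ on an interval $[0,T]$, $T>0$, with $(x,\dot x)\in\Gamma$ a.e.

A state is *blocked* if no solution starts from it. It is *branching* if two solutions start from it that coincide on no interval $[0,\varepsilon]$. The system is *well-posed* if it has neither blocked nor branching states. If there are no branching states, two solutions with the same initial state agree on their common domain, since otherwise the state at which they separate would be branching.

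We call the system *triangular* if $D$ is lower triangular with diagonal entries $\pm1$.

### 3.2 The Linear Dynamic Complementarity Problem

The LDCP at $x_0$ asks for vectors $u_l,y_l$, $0\le l<n$, with

$$x_{l+1}=Ax_l+Bu_l,\qquad y_l=Cx_l+Du_l,$$

such that for each $i$ one of the vectors $((y_l)_i)_l$, $((u_l)_i)_l$ is zero and the other is $\succeq0$. A *smooth continuation* from $x_0$ is the germ of a real analytic triple $(x,u,y)$ that satisfies (1) on some $[0,\varepsilon]$ and has $x(0)=x_0$. The following fact is standard [13,21].

**Lemma 1** *For a triangular system, the solutions of the LDCP at $x_0$ are the derivatives of orders $0,\dots,n-1$ of $(u,y)$ at $t=0$ along the smooth continuations from $x_0$.*

**PROOF.** Along a smooth continuation one of $u_i,y_i$ vanishes identically and the other is nonnegative, so the derivatives solve the LDCP.

Conversely, take a solution of the LDCP and let $I$ be the set of indices $i$ with $(y_l)_i=0$ for all $l$. Since $D_{II}$ is invertible, the equations $y_i=0$ for $i\in I$ and $u_i=0$ for $i\notin I$ determine $u=Ux$ and $y=Yx$. By induction, $u_l$ and $y_l$ are the $l$th derivatives at $0$ of $Ux(t)$ and $Yx(t)$, where $x(t)=e^{(A+BU)t}x_0$. A component for which these $n$ derivatives vanish is identically zero by the Cayley–Hamilton theorem. Every other component is positive for small $t>0$. □

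### 3.3 The analytical hierarchy

We work in recursively presented Polish spaces, such as $\mathbb N$, $\mathbb R^m$, $\mathbb N^{\mathbb N}$ and $L^1$. A set is *analytic* if it is the projection of a closed set along $\mathbb N^{\mathbb N}$, and *co-analytic* if its complement is analytic. It is $\Sigma^1_1$ if the closed set can be taken effectively closed, i.e., the complement of the union of a computable sequence of basic open sets. The $\Pi^1_1$ sets are the complements of the $\Sigma^1_1$ sets. Both classes are closed under finite unions and intersections and under quantification over $\mathbb N$. Moreover, $\Sigma^1_1$ is closed under existential, and $\Pi^1_1$ under universal, quantification over the above spaces.

A set of integers is $\Pi^1_2$ if it has the form $\{\nu:\forall s\in\mathbb R\ (s,\nu)\in U\}$ with $U\in\Sigma^1_1$. Completeness refers to computable many-one reductions. We use the following facts from [16, Chapters 3 and 4].

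- **(F1)** The classes $\Sigma^1_1$, $\Pi^1_1$ and $\Pi^1_2$ contain complete sets of integers. A $\Sigma^1_1$-complete set is not $\Pi^1_1$.
- **(F2)** Some $\Sigma^1_1$ subset of $\mathbb R$ is not Borel. Every analytic subset of $[-1,1]^m$ equals $\{p:(p,\theta)\in U\}$ for some $\Sigma^1_1$ set $U\subseteq[-1,1]^{m+1}$ and some $\theta\in[-1,1]$.
- **(F3)** If $P$ is $\Sigma^1_1$ and $g$ is the only point with $P(z,g)$, then $g$ is hyperarithmetical in $z$.
- **(F4)** (Kleene) If $P$ is $\Pi^1_1$, then so is the statement "$P(z,g)$ holds for some $g$ that is hyperarithmetical in $z$".

**Lemma 2** *For rational systems, "$x_0$ is not blocked" and "$x_0$ is branching" are $\Sigma^1_1$ properties of the data and $x_0\in\mathbb R^n$. Absence of blocked states is $\Pi^1_2$, and well-posedness is $\Pi^1_1$. For real data, the non-blocked states and the branching states form analytic sets.*

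**PROOF.** Encode a solution on $[0,1/N]$ by its derivative $g$, extended by zero to an element of $L^1([0,1],\mathbb R^n)$. The codes of the solutions from $x_0$ are the zeros of

$$\int_0^{1/N}\operatorname{dist}\Big(\big(x_0+\textstyle\int_0^tg,\ g(t)\big),\Gamma\Big)\,dt+\int_{1/N}^1\|g\|_1\,dt .$$

This functional is Lipschitz in $(x_0,g)$, and it is computable uniformly in $N$ and the rational data. So its zero set, denoted by $\mathrm{Sol}(x_0,N,g)$, is closed, and effectively closed for rational data.

The state $x_0$ is not blocked if and only if $\mathrm{Sol}(x_0,N,g)$ holds for some $N,g$. It is branching if and only if, for some $N$, two such codes $g,g'$ satisfy $\int_0^{1/N'}\|g-g'\|_1>0$ for all $N'$. This proves every assertion except the one on well-posedness.

Absence of branching states says that for all $x_0,N$ there is at most one $g$ with $\mathrm{Sol}(x_0,N,g)$. This is $\Pi^1_1$. If it holds, then by (F3) absence of blocked states says that for every $x_0$ there are $N$ and a code $g$, hyperarithmetical in $x_0$, with $\mathrm{Sol}(x_0,N,g)$. This is $\Pi^1_1$ by (F4). □

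## 4 Well-posedness is $\Pi^1_1$-complete

### 4.1 Composing closed conditions

A *closed condition* is an equation $\psi(x)=0$ with $\psi$ a nonnegative PL function. Equations and non-strict inequalities between PL functions are closed conditions. In analogy with [7, Lemmas 1 and 2], the "and" and the "or" of closed conditions are closed: take the sum and the minimum. The next lemma is a variant of the known translations between piecewise affine and complementarity models [11].

**Lemma 3** *Let $\alpha,\psi_1,\dots,\psi_N$ be nonnegative PL functions on $\mathbb R^n$. Let $f_1,\dots,f_N$ be PL vector fields with $\|f_j\|_\infty\le L\alpha$ for some integer $L$, whose values are pairwise different wherever $\alpha>0$. Then there is a triangular system, rational if these functions are, such that $(x,\dot x)\in\Gamma$ if and only if*

$$\big(\alpha(x)=0,\ \dot x=0\big)\quad\text{or}\quad\big(\psi_j(x)=0,\ \dot x=f_j(x)\ \text{ for some } j\big).$$

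*Moreover, $(x,\dot x)$ determines $u$, and within each of these alternatives $u$ is a PL function of $x$.*

**PROOF.** We add complementary pairs one at a time. Let $g$ be a linear form in $x$ and the earlier components of $u$.

- A pair with $y_i=u_i-g$ forces $u_i=g^+$. With such pairs we can evaluate any PL function, i.e., turn it into a linear form.
- A pair with $y_i=g-u_i$ is solvable if and only if $g\ge0$. Its solutions are then $u_i=0$ and $u_i=g$.

Evaluate $\alpha$, and use $N$ pairs of the second kind to create selectors $s_j\in\{0,\alpha\}$. Next evaluate

$$E=\Big|\alpha-\sum_js_j\Big|+\sum_j\min(s_j,\psi_j),\qquad F=\sum_j\max\big(-Ls_j,\min(f_j,Ls_j)\big).$$

Add a last pair of the second kind with $g=-E$. It forces $E=0$ and $u_i=0$. Finally put $\dot x=F$.

If $\alpha=0$, all selectors vanish and $E=0$, $F=0$. If $\alpha>0$, then $E=0$ means that exactly one selector $s_j$ is nonzero and that $\psi_j=0$. In that case $F=f_j$. So $(x,\dot x)$ determines the selectors, and $u$ is a PL function of $x$ and the selectors. □

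### 4.2 Dynamic mirror variables

The mirror variable $v$ of a variable $u\ge0$ is defined in [7] by $v\ge0$, $u+v\ge1$ and $uv=0$. These relations exclude $0<u<1$. Some such gap is unavoidable, because projections of ELCP solution sets are closed. We now remove the gap by means of a differential equation.

Let $\alpha>0$ be constant. Let $R$ be the counterclockwise quarter turn of the plane, and let $Q_j=R^{j-1}[0,\infty)^2$ for $j=1,\dots,4$. For $\gamma\ge1$ consider the rule

$$w\in Q_j\quad\text{and}\quad\dot w=\alpha R^{j-1}(-1,\gamma)^T\qquad\text{for some }j. \tag{2}$$

**Lemma 4** *Let $w$ be absolutely continuous. At almost every time at which (2) holds, $w$ lies in an open quadrant and $\frac{d}{dt}\|w\|_1=(\gamma-1)\alpha$. From every nonzero point, (2) has exactly one solution on $[0,\infty)$. It is piecewise linear and visits the quadrants in cyclic order. A quadrant entered at a point $w$ is left after time $\|w\|_1/\alpha$.*

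**PROOF.** Both components of each velocity in (2) are nonzero. So the times at which (2) holds and $w$ lies on an axis form a null set. In an open quadrant the velocity is constant, and the derivative of $\|w\|_1$ and the transit time are immediate. In particular, a solution from a nonzero point stays away from $0$.

Near the positive first axis the admissible velocities are $\alpha(-1,\gamma)^T$ and $\alpha(\gamma,1)^T$. Both have a positive second component, so every solution crosses this half-axis at once into $Q_1$. The other half-axes are symmetric. □

We say that $\mu\in\{0,1\}$ is the *dynamic mirror variable* of $w$ if a.e.

$$\big(\mu=0\text{ and (2) holds with }\gamma=1\big)\quad\text{or}\quad\big(\mu=1,\ w=0,\ \dot w=0\big). \tag{3}$$

**Lemma 5** *Rule (3) has exactly one solution $w$ from every initial value. If $w(0)\ne0$ then $\mu=0$ a.e., and if $w(0)=0$ then $\mu=1$ a.e.*

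**PROOF.** In both alternatives $\frac{d}{dt}\|w\|_1=0$ a.e., so $\|w\|_1$ is constant. If it is positive, only the first alternative is possible and Lemma 4 applies. If it is zero, then $\dot w=0$, which excludes the first alternative. □

We need one more rule. Given a constant $L>0$, we write $b\to g$ if each component satisfies

$$(b_i\le g_i,\ \dot b_i=L\alpha)\quad\text{or}\quad(b_i\ge g_i,\ \dot b_i=-L\alpha)\quad\text{or}\quad(b_i=g_i,\ \dot b_i=0). \tag{4}$$

If the target $g$ is constant, $|b_i-g_i|$ decreases at rate $L\alpha$ until it vanishes, and then stays zero. So (4) has exactly one solution from every initial value.

### 4.3 Analytic sets and backward orbits

A map $\Phi:[-1,1]^m\times[-1,1]^d\to[-1,1]^d$ is *piecewise affine* if there are affine functions $\ell_1,\dots,\ell_J$ such that $\Phi$ is affine on each set on which the signs ($-$, $0$ or $+$) of all $\ell_j$ are prescribed. Continuity is not required. We write $\Phi_p=\Phi(p,\cdot)$. A *backward orbit* of $\Phi_p$ is an infinite sequence $\xi_0,\xi_1,\dots$ with $\Phi_p(\xi_{l+1})=\xi_l$ for all $l$.

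**Proposition 6** *For every $\Sigma^1_1$ set $S\subseteq[-1,1]^m$ there are a rational piecewise affine map $\Phi$ and a rational point $\xi_*$ with the following properties. If $p\in S$, then $\Phi_p$ has a backward orbit with $\xi_0=\xi_*$. If $p\notin S$, then $\Phi_p$ has no backward orbit.*

**PROOF.** By the definition of $\Sigma^1_1$ there are computable sequences of open rational boxes $O_j$, possibly empty, and finite sequences $\tau_j$ such that

$$p\in S\iff\exists\beta\in\mathbb N^{\mathbb N}\ \forall j\ \ \neg\,(p\in O_j\text{ and }\tau_j\sqsubseteq\beta).$$

Call a finite sequence $\sigma$ *admissible* for $p$ if there is no $j\le\operatorname{length}(\sigma)$ with $p\in O_j$ and $\tau_j\sqsubseteq\sigma$. Initial segments of admissible sequences are admissible. Moreover, $p\in S$ if and only if all finite initial segments of some $\beta$ are admissible. Fix a computable bijection $\sigma\mapsto\langle\sigma\rangle$ from the finite sequences to $\mathbb N$.

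Consider programs with finitely many registers, with values in $[-1,1]$, and finitely many labelled instructions. An instruction either assigns to registers rational affine functions of $p$ and the registers, truncated to $[-1,1]$, or branches on the sign of such a function. The current label is stored as a rational number in a further register. Configurations with an invalid label are left unchanged. One step of such a program is a rational piecewise affine map.

Store a counter with value $\nu$ as $2^{-\nu}$. Then incrementing, decrementing and testing for zero are available, so a program can evaluate any computable function on counters [15]. It can also compare $p_i$ with a fraction $\nu_1/\nu_2$, $\nu_2>0$, that is encoded in counters. To do so it halves copies of $p_i$ and $1$ a total of $M=|\nu_1|+\nu_2$ times, and forms $2^{-M}(\nu_2p_i-\nu_1)$ by repeated addition. No partial sum leaves $[-1,1]$. Hence a program can decide admissibility.

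We use the following program, which has a distinguished register $z$.

0. Reset all working registers other than $z$ to fixed values, in one instruction.
1. Search through $\nu=0,1,2,\dots$ until $z=2^{-\nu}$.
2. Find $\sigma$ with $\langle\sigma\rangle=\nu$. If $\sigma$ is empty or not admissible, enter an endless loop.
3. Put $z=2^{-\langle\sigma^-\rangle}$ and go to label 0.

Label 0 is not visited in any other way. The program has this property:

> (P) From an arbitrary configuration with label 0, it returns to label 0 if and only if $z=2^{-\langle\sigma\rangle}$ for a non-empty admissible $\sigma$. At the first return, $z=2^{-\langle\sigma^-\rangle}$.

Add one more coordinate $e\in[-1,1]$. The map $\Phi_p$ performs one step of the program. At the same time it replaces $e$ by $1$ if the current label is 0 or $e\le0$, and by $e/2$ otherwise. Let $\xi(\sigma)$ be the point obtained by executing instruction 0 with $z=2^{-\langle\sigma\rangle}$. It is rational and depends only on $\sigma$. Put $\xi_*=\xi(\emptyset)$.

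Let $p\in S$, with witness $\beta$. For every non-empty finite $\sigma\sqsubseteq\beta$, the orbit of $\xi(\sigma)$ reaches $\xi(\sigma^-)$ in a positive number of steps, by (P). Joining these finite orbits gives a backward orbit with $\xi_0=\xi_*$.

Conversely, let $(\xi_l)$ be a backward orbit. Every $\xi_l$ is a value of $\Phi_p$, so its last coordinate $e_l$ is positive. Therefore $e_{l+1}=2e_l$ unless $\xi_{l+1}$ has label 0. Since $e_l\le1$, label 0 occurs at infinitely many indices $l_0<l_1<\cdots$. By (P), for $i\ge1$ the register $z$ of $\xi_{l_i}$ encodes a non-empty admissible sequence $\sigma_i$, and $\sigma_{i+1}^-=\sigma_i$. The union of the $\sigma_i$ shows that $p\in S$. □

### 4.4 From piecewise affine maps to complementarity systems

For a piecewise affine map $\Phi$, let $X_\Phi$ be the cone of all $p\ne0$ such that $\Phi_{p/\|p\|_\infty}$ has a backward orbit.

**Proposition 7** *For every piecewise affine $\Phi$ there are triangular systems $\mathcal S_1$ and $\mathcal S_2$, rational if $\Phi$ is, with state $(p,c,r)$ and with $\dot p=0$ on $\Gamma$, such that:*

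*(a) the blocked states of $\mathcal S_1$ are the states $(p,0,0)$ with $p\ne0$ and $p\notin X_\Phi$;*

*(b) $\mathcal S_2$ has exactly one smooth continuation from every state, and its branching states are the states $(p,0,0)$ with $p\in X_\Phi$.*

**PROOF.** *Step 1: construction.* The homogenization of an affine function $\ell(p,\xi)$ is the linear form $\hat\ell$ with $\hat\ell(\lambda,\lambda p,\lambda\xi)=\lambda\ell(p,\xi)$. Let $h_1,\dots,h_{2J}$ be the functions $\hat\ell_j^{\,+}$ and $\hat\ell_j^{\,-}$. The *pattern* of $(p,\xi)$ is the vector $\mu\in\{0,1\}^{2J}$ with $\mu_i=1$ if and only if $h_i(1,p,\xi)=0$. It determines the signs of all $\ell_j$. Let $\phi_\mu$ be the homogenization of the corresponding affine piece of $\Phi$, with $\phi_\mu=0$ for patterns that do not occur. Put

$$g_\mu(\lambda,q,a)=\max\big(-\lambda,\min(\phi_\mu(\lambda,q,a),\lambda)\big).$$

Choose an integer $L\ge6$ with $|\ell_j|\le L$ on the domain of $\Phi$.

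The state consists of $p\in\mathbb R^m$, a clock $c\in\mathbb R^2$, and

$$r=(\lambda,q,a,b,w_1,\dots,w_{2J})\in\mathbb R\times\mathbb R^m\times\mathbb R^d\times\mathbb R^d\times(\mathbb R^2)^{2J}.$$

Put $\alpha=\|p\|_\infty$ and $V=\|r\|_\infty-L\|c\|_1$. We define three rules. In each of them, a variable for which no motion is specified has derivative zero.

**Run.** $V\le0$, and for some $j$ we have $c\in Q_j$, $\dot c=\alpha R^{j-1}(-1,3)^T$, and the motion of phase $j$:

| phase | motion |
|---|---|
| 1 | $(\lambda,q)\to0$ and $a\to81b$ |
| 2 | $\dot\lambda=\alpha$ and $\dot q=p$ |
| 3 | $w_i\to(h_i(\lambda,q,a),0)^T$ for all $i$ |
| 4 | for some $\mu$, each $(w_i,\mu_i)$ satisfies (3), and $b\to g_\mu(\lambda,q,a)$ |

**Return.** $V\ge0$ and $r\to0$, where at least one component uses one of the first two alternatives of (4).

**Rest.** $c=0$ and $r=0$.

System $\mathcal S_1$ allows Run and Return. System $\mathcal S_2$ allows all three rules.

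Every choice of alternatives gives a closed condition on the state and a formula for the velocity. Merge the choices that have the same formula by "or". Phase 2 has a single formula, which is distinguished from all others by $\dot c$ when $\alpha>0$. Every other formula is $\alpha$ times a constant vector. All velocities are bounded by $L\alpha$. So Lemma 3 realizes $\mathcal S_1$ and $\mathcal S_2$ as triangular systems.

If $p=0$, the only solution is the constant one. Since positive multiples of solutions are solutions, we assume from now on that $\alpha=1$.

*Step 2: states with $(c,r)\ne0$.* Under Run we have $\frac d{dt}\|c\|_1=2$ and $\|\dot r\|_\infty\le L$ a.e. Under Return we have $\dot r\neq 0$, hence $r\ne0$ a.e., and all nonzero components of $r$ approach $0$ at speed $L$. Hence, along any solution,

$$\dot V\le-L\ \text{ a.e. under Run and Return},\qquad V=\dot V=0\ \text{ a.e. under Rest}. \tag{5}$$

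Consider an initial state with $(c,r)\ne0$. Rest is not available near it. If $V>0$, then $r\ne0$ and only Return is available, and it gives a unique local solution.

If $V\le0$, then $c\ne0$. By (5) every solution has $V<0$ for small $t>0$, so it obeys Run. By Lemma 4 the clock is uniquely determined and lies in one open quadrant for small $t>0$. In every phase the targets depend only on variables that are constant during that phase, and in phase 4 the vector $\mu$ is a.e. constant by Lemma 5. So $r$ is uniquely determined too. The function obtained in this way has decreasing $V$, so it is indeed a solution.

Thus these states are neither blocked nor branching. The solution has constant velocity on some $(0,\varepsilon)$. By Lemma 3, $u$ and $y$ are uniquely determined and are affine in $t$ on a possibly smaller interval. So there is exactly one smooth continuation.

*Step 3: one turn of the clock.* Consider a trajectory that obeys Run and satisfies

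$$\|c(t)\|_1=2t,\qquad\|r(t)\|_\infty\le Lt. \tag{6}$$

By Lemma 4, a phase that begins at time $t$ ends at time $3t$. By (6), a constant target of norm at most $Lt$ is reached within that phase. A turn that begins with phase 1 at time $T$ occupies $[T,81T]$. For $\xi\in[-1,1]^d$, let $\chi(T,\xi)$ be the state with the given $p$ and

$$c=(0,-54T)^T,\quad(\lambda,q,a)=6T(1,p,\xi),\quad b=a/81,\quad w_i=(h_i(\lambda,q,a),0)^T .$$

We have the following three facts.

(i) *In every turn, $\|b(81T)\|_\infty\le6T$.* Phase 1 sets $(\lambda,q)$ to $0$. Phase 2 lasts $6T$ and sets it to $6T(1,p)$. The target in phase 4 then has norm at most $6T$, so it is reached.

(ii) *If $81b(T)=6T\xi$ with $\xi\in[-1,1]^d$, then the state at time $27T$ is $\chi(T,\xi)$.* The target of $a$ in phase 1 has norm at most $6T\le LT$. The targets in phase 3 have norm at most $6LT\le L\cdot9T$. So all of them are reached.

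(iii) *If the state at time $27T$ is $\chi(T,\xi)$, then $81b(T')=6T'\Phi_p(\xi)$ for $T'=81T$.* By Lemma 5, $\mu$ equals the pattern of $(p,\xi)$ during phase 4. So the target of $b$ is $6T\Phi_p(\xi)$, and it is reached.

*Step 4: Run has a solution from $(p,0,0)$ if and only if $p\in X_\Phi$.* Such a solution satisfies (6). Apply Lemma 4 from arbitrarily small positive times. It shows that the solution contains complete turns beginning at $T_l=81^{-l}T_0$, $l\ge0$, for some $T_0>0$. By (i), applied to the turn that ends at $T_l$, we have $81b(T_l)=6T_l\xi_l$ with $\xi_l\in[-1,1]^d$. By (ii) and (iii), $\Phi_p(\xi_{l+1})=\xi_l$. So $p\in X_\Phi$.

Conversely, let $(\xi_l)$ be a backward orbit and put $T_l=81^{-l}$. Start from $\chi(T_{l+1},\xi_{l+1})$ at time $27T_{l+1}$ and follow the phases of Run. The relations (6) hold initially and persist, so $V<0$ throughout. By (iii) and (ii), the trajectory arrives at $\chi(T_l,\xi_l)$ at time $27T_l$. These pieces form a Lipschitz function on $(0,27]$, which tends to $(p,0,0)$ as $t\downarrow0$ by (6). This is the required solution.

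*Step 5: the states $(p,0,0)$.* In $\mathcal S_1$ every solution from $(p,0,0)$ has $V<0$ for $t>0$ by (5), so it obeys Run. Steps 2 and 4 now give (a).

In $\mathcal S_2$ the constant function is a solution. Take a non-constant solution from $(p,0,0)$. By (5) there is $t_1\ge0$ such that it rests on $[0,t_1]$ and obeys Run afterwards. By Step 4, $p\in X_\Phi$. Such a solution is not real analytic near $t_1$, since its clock makes infinitely many turns there. So the constant solution gives the only smooth continuation. If $p\in X_\Phi$, Step 4 provides a solution that leaves $(p,0,0)$ immediately, so this state is branching. This proves (b). □

### 4.5 The main results

**Theorem 8** *Let $X\subseteq\mathbb R^m\setminus\{0\}$ be a cone, and let $X'$ be its complement in $\mathbb R^m\setminus\{0\}$. The following statements are equivalent.*

*(a) $X$ is analytic.*

*(b) $X'\times\{0\}$ is the set of blocked states of a linear complementarity system.*

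*(c) $X\times\{0\}$ is the set of branching states of a linear complementarity system.*

*The systems can be taken triangular, and the one in (c) such that its LDCP has exactly one solution at every state. The same holds with "$\Sigma^1_1$" in (a) and rational systems in (b) and (c).*

**PROOF.** By Lemma 2, each of (b) and (c) implies (a), in both versions.

Put $S=X\cap[-1,1]^m$. If $X$ is $\Sigma^1_1$, Proposition 6 gives a rational $\Phi$ with $X_\Phi=X$. If $X$ is analytic, write $S=\{p:(p,\theta)\in U\}$ as in (F2), apply Proposition 6 to $U$, and fix the last parameter at $\theta$. This gives a piecewise affine $\Phi$ with real coefficients and $X_\Phi=X$. Now apply Proposition 7 and Lemma 1. □

**Theorem 9** *For rational linear complementarity systems and absolutely continuous solutions:*

*(a) deciding whether a rational state is not blocked, and deciding whether it is branching, are $\Sigma^1_1$-complete problems, each already for one fixed triangular system;*

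*(b) well-posedness is $\Pi^1_1$-complete, already for triangular systems of one fixed size whose LDCP has exactly one solution at every state;*

*(c) existence of a solution from every state is $\Pi^1_2$-complete, already for triangular systems of one fixed size.*

**PROOF.** The upper bounds are in Lemma 2.

Let $W\subseteq\mathbb N$ be $\Sigma^1_1$-complete, and consider the $\Sigma^1_1$ cone

$$X=\{(\kappa,\kappa\nu):\kappa>0,\ \nu\in W\}. \tag{7}$$

Let $\mathcal S_1,\mathcal S_2$ be the rational systems that Propositions 6 and 7 give for $X$. For $\nu\in\mathbb N$, the state $((1,\nu),0,0)$ is not blocked in $\mathcal S_1$ if and only if $\nu\in W$. It is branching in $\mathcal S_2$ under the same condition. This proves (a).

Since $\dot p=0$, we can restrict $\mathcal S_2$ to the subspace $p_2=\nu p_1$: substitute $\nu p_1$ for $p_2$ in (1) and delete the equation for $\dot p_2$. The result is a rational system with the same $D$, whose size does not depend on $\nu$. Its solutions are the solutions of $\mathcal S_2$ in that subspace. So it has exactly one smooth continuation from every state, and by Lemma 1 its LDCP is always uniquely solvable. It is well-posed if and only if $\nu\notin W$. This proves (b).

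For (c), write a $\Pi^1_2$-complete set as $P=\{\nu:\forall s\in\mathbb R\ (s,\nu)\in U\}$, where $U\subseteq\mathbb R\times\mathbb N$ is $\Sigma^1_1$. Take the system $\mathcal S_1$ for the $\Sigma^1_1$ cone

$$\{p\in\mathbb R^3\setminus\{0\}:\ p_1\le0\}\ \cup\ \{\kappa(1,s,\nu):\ \kappa>0,\ (s,\nu)\in U\},$$

and restrict it to $p_3=\nu p_1$. The restricted system has no blocked state if and only if $\nu\in P$. □

**Remark 10** *If all principal minors of $D$ are positive, then (1) is a Lipschitz differential equation, and so it is well-posed. With nonnegative principal minors, all the sets and all the complexities above already occur. In Lemma 3, create the selectors by pairs with $y_i=0$, add $\sum_j\min(s_j,|\alpha-s_j|)$ to $E$, and let the last pair be $y_i=-E$. Then $\Gamma$ is unchanged, and $D$ is lower triangular with diagonal entries $0$ and $1$. In this realization $u$, and with it the solution of the LDCP, is no longer unique.*

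## 5 An example

Let $m=2$, $d=1$ and

$$\Phi_p(e)=\begin{cases}1&\text{if }e\le0\text{ or }e=p_2,\\ e/2&\text{otherwise.}\end{cases}$$

In a backward orbit all $e_l$ are positive, and $e_{l+1}=2e_l$ unless $e_l=1$ and $e_{l+1}=p_2$. The exception must occur infinitely often. Between two occurrences $p_2$ is doubled until it equals $1$, so $p_2=2^{-j}$ for some $j\in\mathbb N$. Conversely, for such $p_2$ the point $1$ is periodic, which gives a backward orbit.

With $\ell_1=e$ and $\ell_2=e-p_2$, the system $\mathcal S_2$ has $17$ state variables. Its LDCP has exactly one solution at every state, and at $((1,s),0,0)$ this solution describes an equilibrium. Nevertheless, for $0<s<1$ a solution leaves this equilibrium if and only if

$$s\in\{\tfrac12,\tfrac14,\tfrac18,\dots\}.$$

So already in this example no finite Boolean combination of polynomial inequalities describes the branching states.

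## 6 Consequences for the analysis of hybrid systems

Many criteria in systems theory assert the existence of an auxiliary object, such as a matrix, a norm or a continuous Lyapunov function, that satisfies explicit conditions.

**Corollary 11** *Let $\mathcal V$ be a recursively presented Polish space. There is no $\Sigma^1_1$ relation $P$, and in particular no arithmetical one, such that a rational system $\mathcal S$ is well-posed if and only if $P(\mathcal S,v)$ holds for some $v\in\mathcal V$.*

**PROOF.** Well-posedness would be $\Sigma^1_1$, contrary to Theorem 9(b) and (F1). □

**Corollary 12** *There is a rational triangular system whose set of blocked states is not Borel. There are also a rational triangular system and a rational state from which solutions exist, but none is hyperarithmetical. No computable sequence of rational polygonal curves converges pointwise on an interval $[0,\varepsilon]$ to a solution from that state.*

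**PROOF.** For the first claim, apply Theorem 8 to $\{\kappa(1,s):\kappa>0,\ s\in S\}$, with $S$ the non-Borel set in (F2).

Next take the system $\mathcal S_1$ of Theorem 9(a). If every non-blocked rational state had a solution with a hyperarithmetical code, the set of these states would be $\Pi^1_1$ by (F4). This contradicts (F1).

Finally, suppose that a solution is the pointwise limit of a computable sequence. Its values at rational times are then uniformly arithmetical, and they determine its code. So the code is hyperarithmetical by (F3). □

The solutions in Step 4 have switching times that accumulate at the initial time, and some solution concepts exclude such behaviour. The hardness then persists for global existence, as long as one ordinary Zeno point is allowed.

**Proposition 13** *Let $W\subseteq\mathbb N$ be $\Sigma^1_1$. There are a rational triangular system and a computable sequence of rational states $x_\nu$ with the following properties. If $\nu\in W$, there is a solution from $x_\nu$ that is piecewise linear on $[0,27)$, with breakpoints accumulating only at $27$, and constant on $[27,\infty)$. If $\nu\notin W$, there is no solution from $x_\nu$ on $[0,27]$.*

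**PROOF.** Take $\Phi$ and $\xi_*$ for the cone (7). Apply Lemma 3 to the rules Run and Rest, and reverse time by replacing $(A,B)$ with $(-A,-B)$. Put $p=(1,\nu)/\max(1,\nu)$ and $x_\nu=\chi(1,\xi_*)$.

If $\nu\in W$, reverse the solution built in Step 4 from a backward orbit with $\xi_0=\xi_*$, and continue it by Rest. Each phase contains only finitely many breakpoints.

Conversely, consider a solution from $x_\nu$ on $[0,27]$. As long as $c\ne0$ it obeys the reversed Run rule, so $\|c(t)\|_1=54-2t$. Hence $c(27)=0$, and $V\le0$ gives $r(27)=0$. Its reversal is a solution of Run from $(p,0,0)$, so $\nu\in W$ by Step 4. □

Our results concern the solutions of (1) itself and make no claim about Filippov's convexification, which would destroy Lemma 5. Indeed, suppose that the velocity sets of a triangular system are convex. The velocities grow at most linearly, so by the usual compactness argument [8] the states that admit a solution on $[0,1/N]$ form a closed set. The set of blocked states is then Borel.

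## 7 Conclusions and topics for further research

We have characterized the sets of nonzero states at which a linear complementarity system has no absolutely continuous solution, or more than one. For rational data we have determined the exact complexity of existence, uniqueness and well-posedness. Unique solvability of the LDCP at every state does not lower the complexity of well-posedness.

The fixed dimensions in Theorem 9 come from a universal program, and we have not tried to make them small. Open questions include the least number of complementarity pairs for which the blocked states can form a non-Borel set, and whether the same completeness results hold when $D=0$.
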